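# Bounded Regret against an Unknown Quadratic Follower in Sequential Bilevel Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a bilevel game that is repeated against a fixed follower who maximizes a concave quadratic function over a polyhedron. The leader's decision enters his linear term and his right-hand side affinely, and his response is assumed to be unique. The leader knows neither his objective function nor his constraints. She knows her own feasible polytope and a Lipschitz constant of her payoff, and she observes responses and payoffs exactly. If her objective function is a polynomial of degree at most three, we show that her total regret can be bounded independently of the number of rounds. After normalization, the bound is $(N+p)^{O(k)}$, where $k$ and $p$ are the dimension and the number of facets of her polytope and $N$ is the number of affine pieces of the response. An exponent of order $k$ is necessary. For an objective function of degree four, no horizon-free policy has uniformly bounded regret. For general Lipschitz payoffs and coupling constraints, regret and total constraint violation can still be kept polylogarithmic in the horizon. Computing time is not bounded.

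*2020 Mathematics Subject Classification.* 90C31, 91A26, 91A65.

*Key words and phrases.* Bilevel optimization, Sequential games, Unknown follower data, Regret, Parametric quadratic programming.

## 1. Introduction

In bilevel optimization, a leader decides first and a follower then solves an optimization problem that depends on her decision. The model presumes that the leader can write down this problem. If she cannot, but the interaction is repeated, she may learn from the follower's replies. Every experiment is then paid for with her own objective function, and the question is how much she loses in total compared with a fully informed leader.

Molan et al. (2025) study this situation for concave-quadratic followers with known constraints. They learn the follower's objective function, or its values, by multiplicative weights and by an inverse KKT method. In two case studies, the leader's outcome approaches the full-information value, but their theory only concerns the lower level. They leave guarantees for the leader open and expect them to be hard to obtain, since approximate lower-level solutions can be arbitrarily misleading (Beck et al. 2023). They also ask about leaders who explore strategically and about unknown lower-level constraints.

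We answer these three questions together. We assume a follower with a unique response and a fixed constraint matrix, exact feedback, and a known Lipschitz constant of the payoff. Our main result, Theorem 2, states that a strategic leader with an objective function of degree at most three has **finite total regret over an infinite horizon, although she knows none of the follower's data**. The bound is uniform over instances of a given size and Lipschitz constant, and it requires no identifiability or nondegeneracy condition. It covers continuous knapsack interdiction and pricing with strictly concave quadratic followers, as well as linear bilevel problems with bounded lower level, consistent tie-breaking, and no coupling constraints. For general Lipschitz objectives and coupling constraints, we obtain polylogarithmic regret and violation (Corollary 1).

We also show where the result ends. Uniformly bounded regret is impossible for a quartic objective function if the horizon is unknown (Theorem 3), and the exponent in our bound has the right order (Theorem 4). For three or more leader variables, regret can be forced to grow polynomially if the constraint matrix depends on the leader's decision, if one convex quadratic constraint is present, or if only payoffs are observed (Proposition 1).

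Our methods never estimate the follower's data. They rest on three observations. First, finitely many responses can certify that the response map is affine on a whole polytope. Second, by reflecting certified points in each other, one covers the leader's set up to distance $\varepsilon$ in polylogarithmically many rounds. Third, the almost optimal points of a cubic polynomial on a simplex lie in few polytopes that consist of almost optimal points only. Hence, further exploration can be confined to places where it costs almost nothing.

The closest work on sequential bilevel problems is by Borrero et al. (2019, 2022), who study the time needed to reach a full-information solution against linear followers under several forms of feedback. Jabbari et al. (2016) predict solutions of unknown linear programs, but their learner does not choose the parameters. Bhaskar et al. (2014) and Roth et al. (2016) use tolls or prices to induce desired responses and exploit convexity properties that a general bilevel problem lacks. Sessa et al. (2020) obtain sublinear regret under kernel assumptions. Model-free gradient methods are given by Li and Han (2023), Jiang and Bolognani (2026), and Qiu et al. (2026), but such methods are local if the leader's problem is nonconvex. For noise-free Lipschitz functions, Ozaki and Liu (2026) obtain bounded regret in dimension one and determine the optimal rate in higher dimensions. We are not aware of an earlier horizon-independent bound in our setting.

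Section 3 is related to learning commitments in finite games (Letchford et al. 2009; Peng et al. 2019; Bacchiocchi et al. 2024) and to Goldberg and Marmolejo-Cossío (2018), who learn convex partitions in fixed dimension with polylogarithmically many queries. In those papers, a query reveals the label of its region, and the number of queries is counted. Here, no label is revealed, and each query costs its optimality gap.

Several of our tools are borrowed. The piecewise affine structure of parametric quadratic programs is classical (Bemporad et al. 2002). The counting of reflections adapts an argument for integer hulls by Hayes and Larman (1983) and Cook et al. (1992). We use barycentric spanners (Awerbuch and Kleinberg 2008) and the idea of zooming in on promising regions (Kleinberg et al. 2008). Lemma 3 is a quantitative relative of the fact that the local minima of a cubic polynomial form a convex set (Ahmadi and Zhang 2022). Our lower bounds hide a small profitable region, as in Dong et al. (2021) and Zhao et al. (2023).

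Section 2 states the problem. Sections 3 and 4 present the two methods, Section 5 contains applications and lower bounds, and Section 6 lists open questions.

## 2. Problem Statement

The leader chooses from a polytope $X\subset\mathbb R^k$ with nonempty interior, $p$ facets, and Euclidean diameter $D$. Given $x\in X$, the follower solves

$$\max_{y\in\mathbb R^n}\quad y^\top Qy+(c+Cx)^\top y\quad\text{s.t.}\quad Ay\ge b+Bx, \tag{1}$$

where $Q$ is symmetric and negative semidefinite and $A\in\mathbb R^{m\times n}$.

**Assumption 1.** *For every $x\in X$, Problem (1) has a unique solution $y(x)$.*

The leader wants to maximize her payoff $f(x):=F(x,y(x))$ over $X$, and $f^*$ denotes the maximum. In round $t=1,2,\dots$, she plays a point $x^t\in X$.

**Assumption 2.** *The leader knows $X$ and a Lipschitz constant $L>0$ of $f$ on $X$. After round $t$, she observes $y(x^t)$ and $f(x^t)$ exactly.*

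She is not given $m$ or any of $Q,c,C,A,b,B$. If she knows $F$, observing the response is enough. A *policy* selects $x^t$, possibly at random, from past observations, and it is not told the horizon. We call $f^*-f(x^t)$ the *gap* in round $t$ and define the regret as

$$R_T:=\sum_{t=1}^T\bigl(f^*-f(x^t)\bigr).$$

For an affine map $a:\mathbb R^k\to\mathbb R^n$, let

$$E(a):=\{x\in X: y(x)=a(x)\},\qquad \Omega(a):=\{x\in\mathbb R^k: Aa(x)\ge b+Bx\}.$$

Let $I(a)$ be the set of rows $i$ with $A_ia(x)=b_i+B_ix$ for all $x\in\mathbb R^k$, and define the polytope

$$P(a):=\bigl\{x\in X\cap\Omega(a): -(2Qa(x)+c+Cx)\in\operatorname{cone}\{A_i^\top:i\in I(a)\}\bigr\}.$$

The leader knows none of these sets. The following relation nevertheless allows her to draw conclusions about them.

**Lemma 1.** *Under Assumption 1, we have $P(a)\subseteq E(a)\subseteq\Omega(a)$ and $E(a)\cap\operatorname{int}\Omega(a)\subseteq P(a)$.*

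*Proof.* A feasible point solves (1) if and only if the negative gradient of the objective lies in the cone of the active rows. This gives $P(a)\subseteq E(a)$, and feasibility gives $E(a)\subseteq\Omega(a)$. The slack of row $i$ at $a(x)$ is an affine function of $x$ that is nonnegative on $\Omega(a)$. If it vanishes at an interior point, it vanishes identically. Thus, for $x\in\operatorname{int}\Omega(a)$, the active set at $a(x)$ is exactly $I(a)$, which proves the last inclusion. $\square$

We call $a$ a *law* if $E(a)$ has nonempty interior, and we call $P(a)$ its *piece*. Let $N$ be the number of laws. The next lemma is standard and is proved in Appendix A.

**Lemma 2.** *Under Assumption 1, we have $N\le2^m$, and the pieces cover $X$. There are at most $N(N-1)/2$ hyperplanes such that every piece is the intersection of $X$ with at most $N-1$ closed halfspaces bounded by them.*

In particular, $f$ is Lipschitz continuous whenever $F$ is a polynomial. We write

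$$H:=N+p$$

and note that $H\ge k+2$. The number $N$ is unknown to the leader. Unless stated otherwise, $O(\cdot)$ hides absolute constants only. In the proofs of upper bounds, we scale payoffs so that $LD=1$. Then, every gap is at most $1$.

Finally, we fix a triangulation $\mathcal S_0$ of $X$ with at most $p^k$ simplices. It is obtained by recursively coning a vertex over the facets that do not contain it.

## 3. A Reflection Method

We first learn the response on a single full-dimensional simplex $S\subseteq X$. By an affine change of coordinates, we identify $S$ with

$$\Delta:=\Bigl\{x\in\mathbb R^k:x\ge0,\ \sum_i x_i\le1\Bigr\}.$$

This gives a problem of the form (1) on $\Delta$ with at most $N$ laws. In this section, $E(a)$ and $P(a)$ refer to that problem, and distances are taken in the maximum norm. We fix an integer $\ell\ge4k$ and set

$$\varepsilon:=2^{-\ell},\qquad \eta:=k^2\varepsilon.$$

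Every edge of $S$ has length at most $D$. In the new coordinates, we thus have

$$|f(x)-f(x')|\le\eta\quad\text{whenever}\quad\|x-x'\|_\infty\le k\varepsilon. \tag{2}$$

To *test* an axis-parallel closed cube $W\subset\Delta$, the leader plays the $6^k$ points of the regular grid on $W$ that includes its vertices. The cube *passes* if one affine map $a$ matches all responses.

Every cube contained in a piece passes. Conversely, suppose that $W$ passes. Its vertices lie in $\Omega(a)$, and hence so does $W$. By Lemma 1, the $4^k$ inner grid points lie in $P(a)$. Thus, $P(a)$ contains the concentric cube with $3/5$ of the side length, and $a$ is a law. If $F$ is a polynomial of degree at most three, the payoffs at the inner grid points also determine the polynomial $F(x,a(x))$, which equals $f$ on all of $P(a)$.

**Algorithm 1** (Reflection Method)

**Input:** A simplex, identified with $\Delta$, and a precision $\ell$.

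1. Start with $V_a=\emptyset$ for all $a$. Throughout, $U:=\bigcup_a\operatorname{conv}V_a$.
2. Choose an axis-parallel closed cube $W\subset\Delta$ of side length $\varepsilon$ that is disjoint from $U$. If there is none, return the sets $V_a$.
3. For $q=1,2,4,\dots$, divide $W$ into $q^k$ congruent cubes and test them, until one passes. Let $z$ be its center and $a$ its law.
4. While there is a $v\in V_a$ such that both $z+2(z-v)$ and $z+3(z-v)$ lie in $E(a)$, replace $z$ with $z+(z-v)$. Membership in $E(a)$ is checked by playing the point if it lies in $\Delta$.
5. Add $z$ to $V_a$ and go to Step 2.

We call the points of $U$ *certified*. Step 4 looks three steps ahead but moves only one. This keeps $z$ away from the unknown boundary of its piece.

**Theorem 1.** *Under Assumption 1, Algorithm 1 stops after at most $H^{O(k)}\ell^{2k+1}$ rounds. Its output satisfies $\operatorname{conv}V_a\subseteq P(a)$ and $|V_a|\le H^{O(k)}\ell^k$ for every law $a$. Every point of $\Delta$ is within distance $k\varepsilon$ of a certified point.*

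*Proof.* We start with Step 3. A hyperplane meets the interior of at most $kq^{k-1}$ of the small cubes, namely of at most $k$ in each column along the coordinate with the largest absolute coefficient in its normal. If $q\ge kN^2/2$, the interior of some small cube therefore avoids all hyperplanes of Lemma 2. This cube lies in a piece and passes. Hence, Step 3 ends with $q\le kN^2$ after at most $2(6kN^2)^k$ rounds.

Let $h:=\lceil\log_2(4kN^2/\varepsilon)\rceil$. The cube of radius $2^{-h}$ around the point $z$ from Step 3 lies in $P(a)\cap W$. By Lemma 2, we can write

$$P(a)=\{x: s_i(x)\ge0,\ i=1,\dots,M\},\qquad M\le N+k,$$

where the affine functions $s_i$ define facets and have gradients of $1$-norm one. Then $s_i\le1$ on $P(a)$. At the start of Step 4, we have $s_i(z)\ge2^{-h}$ for all $i$, and $z$ has distance at least $2^{-h}$ from $U$.

Consider a move in Step 4 from a point $z\in\operatorname{int}P(a)$, and let $d:=z-v$. Since $z\in\operatorname{int}\Omega(a)$ and $z+3d\in\Omega(a)$, we have $z+2d\in\operatorname{int}\Omega(a)$. Lemma 1 yields $z+2d\in P(a)$, so that

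$$s_i(z+d)=\tfrac12\bigl(s_i(z)+s_i(z+2d)\bigr)\ge\tfrac12s_i(z).$$

In particular, the new point is again interior. Moreover, $z$ is the midpoint of $v$ and $z+d$. Convexity of the distance function gives

$$\operatorname{dist}(z+d,\operatorname{conv}V_a)\ge2\operatorname{dist}(z,\operatorname{conv}V_a).$$

As $\Delta$ has diameter one, Step 4 makes at most $h$ moves. Consequently, every stored point $v\in V_a$ lies in $P(a)$ and satisfies

$$(3/4)^{5h}<4^{-h}\le s_i(v)\le1,\qquad i=1,\dots,M.$$

The *type* of such a point records, for each $i$, which of the intervals $((3/4)^j,(3/4)^{j-1}]$ with $1\le j\le5h$ contains the value of $s_i$. Suppose that the point $z$ stored in Step 5 has the same type as an earlier point $v\in V_a$. Then

$$s_i\bigl(z+3(z-v)\bigr)=4s_i(z)-3s_i(v)>0$$

for all $i$. Both points checked in Step 4 would lie in $P(a)\subseteq E(a)$, and that step would not have ended. Hence, the points of $V_a$ have distinct types.

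The type is constant on each face of an arrangement of at most $5hM$ hyperplanes. An arrangement of $J$ hyperplanes in $\mathbb R^k$ has at most $\sum_{i\le k}2^i\binom Ji\le(2J+1)^k$ faces. Since $h=O(H\ell)$, we obtain

$$|V_a|\le\nu:=\bigl(10h(N+k)+1\bigr)^k\le H^{O(k)}\ell^k.$$

Thus, Steps 3–5 are executed at most $N\nu$ times, each time with at most $2(6kN^2)^k+2\nu(h+1)$ rounds. This proves the bound on the number of rounds.

Finally, let $x\in\Delta$. The cube $(1-k\varepsilon)x+[0,\varepsilon]^k$ lies in $\Delta$, so it meets $U$ at termination. All of its points are within distance $k\varepsilon$ of $x$. $\square$

Responses at certified points are exact, not approximate. This already gives a guarantee for general upper levels, including a coupling constraint $G(x,y)\le0$ that may be violated during play. We write $[\alpha]^+:=\max\{\alpha,0\}$.

**Corollary 1.** *Let Assumptions 1 and 2 hold, and let $F$ and $G$ be arbitrary known functions. Suppose that $g(x):=G(x,y(x))$ is also $L$-Lipschitz and that $x^*$ maximizes $f$ over $\{x\in X:g(x)\le0\}$. Then there is a deterministic policy that, for all $T\ge2$, satisfies*

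$$\sum_{t=1}^T\Bigl([f(x^*)-f(x^t)]^++[g(x^t)]^+\Bigr)\le LD\,H^{O(k)}(\log_2T)^{2k+1}.$$

*Proof.* For $\ell=4k,8k,16k,\dots$, apply Algorithm 1 to every simplex in $\mathcal S_0$. Then play, $2^\ell$ times, a maximizer of $f$ among the certified points with $g\le\eta$. By (2), which also holds for $g$, a certified point close to $x^*$ has $g\le\eta$ and $f\ge f(x^*)-\eta$. The $2^\ell$ repetitions thus contribute at most $2k^2$ in total, and every round of Algorithm 1 contributes at most $2$. A value $\ell>4k$ is reached within $T$ rounds only if $2^{\ell/2}\le T$. Summing the bound of Theorem 1 over these values gives the claim. $\square$

## 4. A Refinement Method

The policy of Corollary 1 keeps exploring all of $X$. To obtain bounded regret, we restrict exploration to almost optimal points. These have to be grouped into few simplices, which is where the degree of $F$ matters. From now on, there are no coupling constraints.

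**Assumption 3.** *The function $F$ is a polynomial of degree at most three. Its coefficients may be unknown.*

**Lemma 3.** *Let $\sigma\subset\mathbb R^k$ be a simplex of any dimension, let $r$ be a polynomial of degree at most three with $0\le r\le1$ on $\sigma$, and let $2^{-\ell}\le\eta\le1/k$. Then $\{x\in\sigma:r(x)\le\eta\}$ is covered by at most $(\ell+1)^{k+1}$ nonempty polytopes $K\subseteq\sigma$ on which*

$$r\le\kappa\eta,\qquad\kappa:=25000\,k^5.$$

*Each $K$ is an affine image of a polytope that is described by equations and at most $3(k+1)$ inequalities.*

*Proof.* We identify points of $\sigma$ with their barycentric coordinates and write $r$ as a homogeneous cubic form in them. Its symmetric trilinear form $\Lambda$ satisfies

$$6\Lambda(u,v,w)=r(u+v+w)-r(u+v)-r(u+w)-r(v+w)+r(u)+r(v)+r(w).$$

By homogeneity, this implies

$$|r|\le\beta\text{ on }\operatorname{conv}\{u,v,w\}\quad\Longrightarrow\quad|\Lambda(u,v,w)|\le9\beta. \tag{3}$$

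Applying (3) to the vertices of $\sigma$ gives $|\Lambda(u,v,w)|\le9\|u\|_1\|v\|_1\|w\|_1$ for all vectors $u,v,w$.

The $\ell+1$ intervals $[0,\eta],[\eta,2\eta],\dots,[2^{\ell-1}\eta,2^\ell\eta]$ cover $[0,1]$. Prescribing one interval for each coordinate covers $\sigma$ by at most $(\ell+1)^{k+1}$ compact convex subsets. Fix such a subset $\Gamma$ for which

$$Z:=\{\lambda\in\Gamma:r(\lambda)\le\eta\}$$

is nonempty. It suffices to cover $Z$ by one polytope.

We first show that $r$ is almost nonnegative at reflected points. For $\lambda,\mu\in\Gamma$, the coordinates of $\zeta:=2\lambda-\mu$ are at least $-\eta$ and sum to one. Split $\zeta=\zeta^+-\zeta^-$ into positive and negative parts. Then $\omega:=\|\zeta^-\|_1\le k\eta\le1$, $\|\zeta^+\|_1=1+\omega$, and $r(\zeta^+)\ge0$. Expanding the trilinear form yields

$$r(2\lambda-\mu)\ge-9\bigl((1+2\omega)^3-(1+\omega)^3\bigr)\ge-\beta_0,\qquad\beta_0:=171k\eta. \tag{4}$$

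Next, suppose that $\lambda,\mu\in\Gamma$ satisfy $r(\lambda),r(\mu)\le\beta$ for some $\beta\ge\beta_0$. The polynomial $\psi(s):=r((1-s)\lambda+s\mu)$ has degree at most three, so it equals its Lagrange interpolant at the nodes $-1,0,1,2$. For $s\in[0,1]$, the weights of $\psi(0)$ and $\psi(1)$ are nonnegative. The weights of $\psi(-1)$ and $\psi(2)$ are nonpositive and sum to $-s(1-s)/2\ge-1/8$. By (4), we have $\psi(-1),\psi(2)\ge-\beta$. Hence,

$$\psi(s)\le\tfrac98\beta+\tfrac18\beta\le2\beta,\qquad s\in[0,1].$$

By induction, $r\le2^i\beta_0$ at every convex combination of at most $2^i$ points of $Z$. In particular, $0\le r\le2k\beta_0$ at every convex combination of at most $k+1$ such points.

Now choose a basis $\lambda^1,\dots,\lambda^d\in Z$ of the linear span of $Z$ with the largest absolute determinant. Here, $d\le k+1$. By Cramer's rule, $Z$ is contained in

$$K:=\sigma\cap\Bigl\{\sum_{i=1}^d\alpha_i\lambda^i:\ |\alpha_i|\le1\Bigr\}.$$

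By (3), the form $\Lambda$ has absolute value at most $18k\beta_0$ on every triple of basis vectors. Thus, $r\le18k\beta_0d^3\le\kappa\eta$ on $K$. In the variables $\alpha$, the set $K$ is described by one equation and at most $2d+k+1$ inequalities. $\square$

A *phase* receives a finite family $\mathcal S$ of full-dimensional simplices in $X$ and a precision $\ell\ge4k$. It consists of the following steps.

1. Apply Algorithm 1 to each $S\in\mathcal S$. On every set $\operatorname{conv}V_a$, the payoff is now a known polynomial. Let $\hat f$ be the largest payoff of a certified point over all $S\in\mathcal S$.
2. For each $S$, each law $a$, and each simplex $\sigma$ with vertices in $V_a$, apply Lemma 3 to $r:=\hat f-f$ and $\eta=k^2\varepsilon$.
3. In the coordinates of $S$, replace each resulting polytope $K$ with $K^+:=(K+[-k\varepsilon,k\varepsilon]^k)\cap\Delta$. Triangulate $K^+$ using its vertices, and return the family $\mathcal S'$ of all simplices obtained.

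Lemma 3 applies because $0\le r\le1$ at certified points and $k^3\le2^\ell$. The sets $K^+$ are full-dimensional, and only the first step uses rounds of the game.

**Lemma 4.** *Let Assumptions 1–3 hold with $LD=1$. Suppose that a maximizer $x^*$ of $f$ lies in a simplex of $\mathcal S$. Then it lies in a simplex of $\mathcal S'$. Moreover, $|\mathcal S'|\le|\mathcal S|\,(H\ell)^{O(k^2)}$, and every point in a simplex of $\mathcal S'$ has a gap of at most $\kappa'2^{-\ell}$, where $\kappa':=(\kappa+2)k^2$.*

*Proof.* Let $x^*\in S\in\mathcal S$. By Theorem 1, there is a certified point $x'$ within distance $k\varepsilon$ of $x^*$ in the coordinates of $S$. By (2),

$$f^*-\eta\le f(x')\le\hat f\le f^*.$$

Hence, $r(x')\le\eta$. By Carathéodory's theorem, $x'$ lies in one of the simplices $\sigma$ and thus in one of the polytopes $K$. It follows that $x^*\in K^+$. On every set $K^+$, Lemma 3 and (2) give

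$$f\ge\hat f-\kappa\eta-\eta\ge f^*-(\kappa+2)\eta.$$

For each $S$, there are at most $N(H^{O(k)}\ell^k)^{k+1}$ simplices $\sigma$, and each yields at most $(\ell+1)^{k+1}$ polytopes. The set $K^+$ is an affine image of a polytope described by equations and at most $3(k+1)+2k+(k+1)=6k+4$ inequalities. It therefore has at most $2^{6k+4}$ vertices, and its triangulation has at most $2^{(6k+4)(k+1)}$ simplices. Multiplying these numbers gives the bound on $|\mathcal S'|$. $\square$

The policy squares the accuracy $\varepsilon$ from one phase to the next. Since $N$ is unknown, it starts over with a higher initial precision if a phase takes too long.

**Algorithm 2** (Refinement Method)

**Input:** The polytope $X$ and the constant $L$.

1. Set $\ell_0\leftarrow4k$.
2. Begin an *attempt*. For $j=0,1,2,\dots$, run a phase on $\mathcal S_j$ with precision $\ell_j:=2^j\ell_0$, and call its output $\mathcal S_{j+1}$.
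3. If a phase $j\ge1$ is about to exceed $2^{\ell_j/4}$ rounds, abort the attempt, double $\ell_0$, and return to Step 2.

**Theorem 2.** *Under Assumptions 1–3, Algorithm 2 satisfies*

$$R_T\le LD\,(N+p)^{O(k)}\qquad\text{for all }T.$$

*Moreover, the gap in round $t$ tends to zero faster than every negative power of $t$.*

*Proof.* By Lemma 4, every family $\mathcal S_j$ covers a maximizer of $f$. Each phase thus uses a positive and finite number of rounds, and the policy is well defined.

Consider first the phases $j\ge1$. By Lemma 4, every point played in such a phase has a gap of at most $\kappa'2^{-\ell_j/2}$. By Step 3, the phase contributes at most $\kappa'2^{-\ell_j/4}$ to the regret. In attempt $i\ge0$, we have $\ell_j/4=k2^{i+j}$. All these phases together, over all attempts, contribute at most

$$\kappa'\sum_{i\ge0}\sum_{j\ge1}2^{-2^{i+j}}\le\kappa'=O(k^7).$$

Next, we bound the number of attempts. By Theorem 1 and Lemma 4, there is an absolute constant $\gamma$ such that phase $j$ needs at most

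$$T_j:=(H\ell_j)^{\gamma k^2(j+1)}$$

rounds. Since $(j+1)^2\le3\cdot2^j$, we have

$$\log_2T_j\le\gamma k^2(j+1)^2\log_2(H\ell_0)\le3\gamma k^2\,2^j\log_2(H\ell_0). \tag{5}$$

An attempt is therefore never aborted if $\ell_0\ge12\gamma k^2\log_2(H\ell_0)$. Because $k\le H$ and $\log_2z\le2\sqrt z$, this holds whenever $\ell_0\ge576\gamma^2H^5$. Thus, there is a last attempt, and all attempts have $\ell_0\le H^{O(1)}$.

By Theorem 1, phase $0$ of an attempt uses at most $p^kH^{O(k)}\ell_0^{2k+1}$ rounds. Summed over all attempts, these are $H^{O(k)}$ rounds, each with a gap of at most $1$. This proves the regret bound.

Finally, let round $t$ belong to phase $j\ge1$ of the last attempt. By the first inequality in (5), we have $\log_2t\le\gamma'(j+1)^2$ for a constant $\gamma'$ that depends on the instance. The gap in this round is at most $\kappa'2^{-2^j}$, which proves the last claim. $\square$

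**Remark 1.** Lemmas 1 and 2 only use uniqueness and the form of the KKT conditions. They remain valid if $2Q$ is replaced with an arbitrary matrix in these conditions. Hence, Theorem 2 and Corollary 1 also hold if $y(x)$ is the unique solution of the resulting affine variational inequality. This includes several followers who play a linear-quadratic game with a unique equilibrium.

**Remark 2.** Let $Q=0$ and $C=0$, let $F$ be linear with $y$-coefficient vector $d$, and let the follower's feasible sets be nonempty and bounded. Suppose that he breaks ties in favor of the leader and breaks remaining ties lexicographically. The edge directions of his feasible sets come from a finite set that depends only on $A$. For a sufficiently small $\xi>0$, his response is therefore the unique maximizer of the objective vector $c+\xi d+\sum_i\xi^{i+1}e_i$, simultaneously for all $x$. Thus, Theorem 2 covers these optimistic linear bilevel problems.

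## 5. Case Studies and Lower Bounds

### 5.1. Interdiction and Pricing

In the continuous knapsack interdiction problem of Molan et al. (2025), the matrix $Q$ is negative definite, and the leader acts through the constraints $y_i\le1-x_i$. She maximizes the unknown quadratic function $F=-(y^\top Qy+c^\top y)$. Theorem 2 applies if she knows a Lipschitz constant and observes the follower's objective value, which is feedback that those authors also use in their experiments. She needs neither the follower's weights nor his capacity.

In their pricing problem, $Q$ is negative definite, $C=-I$, and $F=x^\top y$. Given a Lipschitz constant, observed purchases suffice for bounded regret, even if the customer's constraints are unknown.

Choosing an objective function that is consistent with past responses does not give such a guarantee. Let a customer maximize $y-y^2/2-xy$ over $y\ge0$ for a price $x\in[0,1]$. He buys $1-x$ units, and the optimal revenue is $1/4$. A leader who assumes the utility $y/2-y^2/6$ sets the price $1/4$ and predicts the demand $3/4$. This prediction is correct, so her guess stays consistent forever, and she loses $1/16$ in every round.

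### 5.2. Objective Functions of Degree Four

The degree in Assumption 3 cannot be raised.

**Theorem 3.** *There is a family of instances with $k=6$, $n=1$, and $N\le3$ that satisfies Assumptions 1 and 2 and has the following properties. The polytope $X$, the constant $L$, the follower's constraints, and the polynomial $F$ of degree four are fixed and known. For every policy, the expected regret is unbounded as $T$ and the instance vary.*

*Proof.* Let $x=(u,w)\in X:=[-2,2]^5\times[0,1]$ and

$$F(x,y):=3y-w-(\|u\|_2^2-1)^2.$$

For $s\in[0,1]$, $\delta\in(0,1)$, and a unit vector $\theta\in\mathbb R^5$, let $\varphi(x):=s(\theta^\top u-1+\delta)-w$. The follower maximizes $-y^2+2\varphi(x)y$ subject to $0\le y\le w$. His response is $y=\min\{w,[\varphi(x)]^+\}$. There are at most three laws, and the payoffs have a common Lipschitz constant.

Suppose that some policy has uniformly bounded expected regret. Let $(u^t,w^t)$ be its plays on the base instance $s=0$, in which $y\equiv0$ and $f^*=0$. With $e_t:=[\|u^t\|_2-1]^+$, the gap in round $t$ is at least $e_t^2$. Hence, $\mathbb E\sum_te_t^2<\infty$. By dominated convergence, we can fix $s\in(0,1]$ with

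$$\mathbb E\sum_{t\ge1}e_t^2\,\mathbf 1\{0<w^t\le5s\}\le\tfrac16. \tag{6}$$

In the instance $(s,\delta,\theta)$, the point $(\theta,s\delta/2)$ has payoff $s\delta$. Every point with response zero gives the same feedback as in the base instance and has a gap of at least $s\delta$. A positive response requires $0<w\le5s$ and $\theta^\top u>1-\delta$.

Draw $\theta$ uniformly and independently of the base run. The first coordinate of $\theta$ has density $\frac34(1-\tau^2)$ on $[-1,1]$, so it exceeds $1-z$ with probability at most $\frac34z^2$ for $z\ge0$. Using $(1-\delta)/(1+e_t)\ge1-\delta-e_t$ and rotational invariance, we get

$$\Pr\nolimits_\theta\bigl(\theta^\top u^t>1-\delta\bigr)\le\tfrac34(\delta+e_t)^2\le\tfrac32(\delta^2+e_t^2).$$

Let $T:=\lfloor1/(6\delta^2)\rfloor$. By (6), the probability that one of the first $T$ base plays has a positive response in the instance $(s,\delta,\theta)$ is at most $\frac32(T\delta^2+\frac16)\le\frac12$. If none has, the two runs coincide up to round $T$. Thus, for some $\theta$, the expected regret is at least $Ts\delta/2$. This tends to infinity as $\delta\to0$, a contradiction. $\square$

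### 5.3. The Dependence on the Dimension

The remaining bounds use Lemma 5 in Appendix A. The first shows that the exponent in Theorem 2 has the right order.

**Theorem 4.** *Let $k\ge16$ be even and let $q\ge2k$ be an integer. There is a finite family of instances that satisfies Assumptions 1–3, with a known linear function $F$, a linear follower, and $N+p\le2kq$, such that every policy has*

$$\mathbb E R_T\ge LD\,(2kq)^{k/8}$$

*on one of them if $T\ge q^{k/2}$.*

*Proof.* Let $s:=k/2$, and let $\Pi\subset X:=[-1,1]^k$ be the product of $s$ regular $q$-gons inscribed in the unit circle. Its gauge $\pi_0$ is a maximum of $sq$ linear functions and is $2$-Lipschitz. Set $\rho:=1-\cos(\pi/q)\ge2/q^2$. For each of the $q^s$ vertices $v$ of $\Pi$, let $\varphi_v(x):=(v^\top x-s+\rho)/s$. In instance $v$, the follower solves the linear program

$$\min_y\ y_1+y_2\quad\text{s.t.}\quad y_1\ge0,\quad y_1\ge\pi_0(x)-1,\quad y_2\ge y_1,\quad y_2\ge\varphi_v(x).$$

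The base instance omits the last constraint, and $F:=y_2-y_1$. We have $N\le kq+2$, $p=2k$, $D=2\sqrt k$, and we can take $L=3$.

Outside of $W_v:=\{x\in X:\varphi_v(x)>[\pi_0(x)-1]^+\}$, instance $v$ gives the base feedback and payoff zero. Its payoff at $v$ is $\rho/s$. Distinct vertices $v,v'$ differ in at least one factor, so $(v+v')^\top x\le2s-2\rho$ on $\Pi$. Hence, for all $x$,

$$\varphi_v(x)+\varphi_{v'}(x)\le\frac{2s-2\rho}{s}\bigl(\pi_0(x)-1\bigr)\le2[\pi_0(x)-1]^+,$$

and the sets $W_v$ are disjoint. Lemma 5 gives an expected regret of at least

$$\frac{\rho}{2s}\Bigl\lfloor\frac{q^s}2\Bigr\rfloor\ge\frac{2q^{k/2-2}}{3k}\ge LD\,q^{k/2-4}\ge LD\,(2kq)^{k/8}.\qquad\square$$

### 5.4. Other Followers and Less Feedback

Finally, the form of (1) and the observation of responses are essential, even for polylogarithmic regret.

**Proposition 1.** *Fix $k\ge3$, and let $X=[0,1]^k$, $L=1$, and $F$ be linear and known. In each of the following settings, responses are unique. For every $T$, every policy has, on some instance, an expected regret of at least the stated order, with constants depending on $k$.*

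1. *The follower has an unknown concave quadratic objective and known constraints $A(x)y\ge b(x)$ that depend affinely on $x$. The order is $T^{1-2/k}$.*
2. *Problem (1) is extended by one convex quadratic constraint. The order is $T^{1-2/k}$.*
3. *The follower has the form (1) with $N\le4k$, but only payoffs are observed. The order is $T^{1-1/k}$.*

*Proof.* Divide $X$ into $q^k$ congruent cubes with $q:=\lceil(2T)^{1/k}\rceil$, and set $\rho:=1/(2q)$. There is one instance for each center $z$ of a cube.

In the first two settings, the variables are $(y_0,y',y'')\in\mathbb R\times\mathbb R^k\times\mathbb R$, and $F:=y_0$. Let

$$\varphi_z(y):=\rho^2-y''+2z^\top y'-\|z\|_2^2.$$

In the first setting, the follower maximizes $-(y_0-\varphi_z(y))^2$ subject to $y'=x$, $y''=x^\top y'$, and $y_0\ge0$. In the second, he minimizes $y_0+2y''$ subject to $y'=x$, $y''\ge\|y'\|_2^2$, $y_0\ge0$, and $y_0\ge\varphi_z(y)$. In both cases, the response is

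$$y'=x,\qquad y''=\|x\|_2^2,\qquad y_0=\bigl[\rho^2-\|x-z\|_2^2\bigr]^+.$$

The base instance replaces $\varphi_z$ with zero. Lemma 5, applied to the open balls of radius $\rho$ around the centers, gives the bound $T\rho^2/2$.

In the third setting, the follower minimizes $y_1+y_2$ subject to $y_2\ge\|x-z\|_\infty$, $y_1\ge y_2$, and $y_1\ge\rho$. For $F:=y_1-y_2$, the payoff is $[\rho-\|x-z\|_\infty]^+$. With a base instance of payoff zero, Lemma 5 gives the bound $T\rho/2$. $\square$

## 6. Conclusion

Against a follower of the form (1) with unique responses, exact observations and a known Lipschitz constant allow a leader with an objective function of degree at most three to approach her full-information value at finite total cost. She does not need to know the follower's objective function or constraints, and she does not need to identify them.

Several questions remain. First, our policy makes exact comparisons and solves nonconvex problems in dimension $k$, so it is not meant as a practical method. Versions for finite precision would be of interest. Second, Theorem 4 rules out a polynomial dependence on $k$ in general, but not for special classes such as separable knapsack problems. Third, for quartic objective functions, the optimal growth of the regret lies between Theorem 3 and Corollary 1, and Theorem 3 does not address leaders who know the horizon. Fourth, we do not know whether bounded regret and violation are possible with linear coupling constraints. Finally, discontinuous responses, which occur in pricing with a linear follower, are not covered by our results.

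## Appendix A. Auxiliary Results

*Proof of Lemma 2.* For $I\subseteq\{1,\dots,m\}$, consider the pairs $(x,y)$ with $x\in X$ for which $y$ is feasible, the rows in $I$ are active, and the negative gradient lies in the cone of these rows. These pairs form a polyhedron that is contained in the graph of the response map. Hence, the response is affine on its projection $X_I$, which is a polytope.

The sets $X_I$ cover $X$. The full-dimensional ones already do so, because their union is closed and dense in $X$. Each of them defines a law $a_I$. By Lemma 1, $\operatorname{int}X_I\subseteq P(a_I)$, and thus $X_I\subseteq P(a_I)$. Every law agrees with some $a_I$ on an open set and therefore equals it. This shows that $N\le2^m$ and that the pieces are full-dimensional and cover $X$.

Distinct laws cannot agree on an open set, so their pieces have disjoint interiors. Choose a separating hyperplane for each pair of pieces. Let $P'$ be the intersection of $X$ with the $N-1$ resulting halfspaces that contain $P(a)$. An interior point of $P'$ lies in no other piece and hence lies in $P(a)$. Taking closures gives $P'=P(a)$. $\square$

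**Lemma 5.** *Consider a base instance, further instances $1,\dots,J$, and pairwise disjoint sets $W_1,\dots,W_J\subseteq X$. Suppose that, outside of $W_i$, instance $i$ gives the same feedback as the base instance and has gaps of at least $\beta$. Then every policy has an expected regret of at least $\frac\beta2\min\{T,\lfloor J/2\rfloor\}$ on some instance.*

*Proof.* Run the policy on the base instance for $\tau:=\min\{T,\lfloor J/2\rfloor\}$ rounds. It visits at most $J/2$ of the sets. If $i$ is drawn uniformly, then $W_i$ is not visited with probability at least $1/2$. In that case, the policy makes the same $\tau$ plays on instance $i$ and loses at least $\beta\tau$. $\square$
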